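# How Many Generations of a Spatio-Temporal Self-Exciting Process Can Clustering Resolve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering-then-estimation infers the generations of a self-exciting process and then fits a triggering function to each. We ask how deep any such method can go. Consider a stationary process on $\mathbb R^d\times\mathbb R$ with known background rate $\mu$ and a known bounded, exponentially decaying triggering function of mass $m<1$. We prove that the information about generation $k$ in the unlabelled points is $\rho^{k+o(k)}$, where $m^2\le\rho<m$. In a cube of volume $V$, a sufficiently small fixed change in one generation's productivity is detectable up to depth $\log V/\log(1/\rho)$, to first order, and no further. Observing the true generations would give the exponent $m$, while merely counting the points gives $m^2$. If $d\le2$, then $\rho>m^2$ at every background rate, and we determine the gain as $\mu\to\infty$. If $d\ge3$, there is a positive, finite critical background rate above which $\rho=m^2$. Above it, no method sees such changes at a greater depth than counting does, to first order.

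**Keywords:** spatio-temporal self-exciting point process • branching structure • detection threshold • directed polymer

## 1. Introduction

A self-exciting point process is a population of immigrants, their children, their grandchildren, and so on. The data record where and when each point occurs, but not its generation. Whether triggering changes along a cascade is therefore a question about hidden labels.

### 1.1. Existing Approaches and Challenges

Zhang et al. (2024) propose clustering-then-estimation (CTE), which assigns each point a generation by recursive clustering and then maximizes the labelled likelihood. One stated advantage is that every generation can have its own triggering function, and they fit four generations in a simulation. Their asymptotic theory assumes that the clustering is correct or errs on a vanishing fraction of points.

This raises the question of how many generations can be resolved at all. Generation $k$ makes up a fraction of order $m^k$ of the data, and one wrong link can change the label of every descendant. It is not clear that clustering deep cascades achieves anything.

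### 1.2. Contribution

We answer the question for stationary subcritical processes with bounded, exponentially decaying triggering functions.

1. We show that one exponent $\rho\in[m^2,m)$ governs generation $k$. The best product of precision and recall for identifying that generation is $(\rho/m)^{k+o(k)}$ (Theorem 1 and Corollary 1).
2. We prove that $\rho>m^2$ for every background rate if and only if $d\le2$. For $d\ge3$ there is a phase transition in the background rate (Theorem 2).
3. With the baseline model known, we find the sharp depth for detecting a small change in one generation, and a local test that attains it (Theorem 3). The restriction to small changes cannot be dropped (Proposition 1).

## 2. Literature Review

### 2.1. Generations in Self-Exciting Processes

The cluster representation is due to Hawkes and Oakes (1974), and the conditional parent probabilities to Zhuang et al. (2002). Sornette and Utkin (2009) study the errors of declustering by simulation. Fierro et al. (2015) and Mehrdad and Zhu (2014) prove limit theorems for generation-dependent triggering. Schatz et al. (2022) and Ross and Deutsch (2026) fit models in which immigrants trigger differently from other points. To our knowledge, no earlier work quantifies the information in unlabelled data about a generation of growing depth.

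### 2.2. Hidden Paths and Directed Polymers

The closest mathematical work concerns detecting one path planted in independent noise (Arias-Castro et al. 2008, Berger and Peres 2013; see also Kim and Lamacraft 2024). Directed paths there show the same dichotomy between two and three spatial dimensions. We borrow the method of expanding a second moment over the meetings of two paths from that literature and from directed polymers (Bolthausen 1989, Comets 2017). The renewal criterion is that of homogeneous pinning (Giacomin 2007).

Our setting differs in that the noise consists of the cascades themselves, and the paths alter their own environment through their offspring. In addition, the second moment gives the exact statistical threshold here, rather than a one-sided bound.

## 3. Model Description and Problem Statement

### 3.1. Spatio-Temporal Self-Exciting Process

Write $x=(s,t)\in\mathbb R^d\times\mathbb R$, with $d\ge0$. The immigrants $\mathfrak N_0$ form a Poisson process of rate $\mu>0$. Each point $y\in\mathfrak N_{k-1}$ independently produces a Poisson process of children with intensity $g(\cdot-y)$. These children form $\mathfrak N_k$. We observe the unlabelled union $N$.

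**Assumption 1.** *We have $g=mp$, where $0<m<1$ and $p$ is a probability density that vanishes for $t\le0$ and satisfies $p(x)\le Ce^{-c|x|}$ for some $C,c>0$.*

This assumption holds throughout. The conditional intensity is
$$\lambda(x)=\mu+\sum_{y\in N}g(x-y),$$
with mean $\bar\lambda=\mu/(1-m)$.

Given $N$, the points choose their parents independently: $x$ is an immigrant with probability $\mu/\lambda(x)$ and a child of $y$ with probability $g(x-y)/\lambda(x)$. When immigration is confined to a bounded set, this follows from the product form of the labelled likelihood. The stationary case follows by enlarging the set.

These probabilities define a backward chain, started at any location $x$, that stops when it chooses "immigrant". Let $\pi_k(x)$ be the probability that it makes exactly $k$ jumps. For $x\in N$, this is $\mathbb P(x\in\mathfrak N_k\mid N)$. For $k\ge1$, put $\Lambda_k(x)=\sum_{y\in\mathfrak N_{k-1}}g(x-y)$. Then
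$$\lambda(x_0)\pi_k(x_0)=\mathbb E[\Lambda_k(x_0)\mid N]=\mu\sum_{x_1,\dots,x_k\in N}\ \prod_{i=1}^k\frac{g(x_{i-1}-x_i)}{\lambda(x_i)}. \tag{1}$$

### 3.2. Problem Definition

Let $P_\epsilon$ be the law obtained by using $(1+\epsilon)g$ to produce generation $k$, and $g$ for all other generations. We observe $N$ in a cube $\mathcal W\subset\mathbb R^{d+1}$ of volume $V$ and test $P_0$ against $P_\epsilon$, with $\mu$ and $g$ known.

For fixed $\epsilon\neq0$ there are two elementary benchmarks.

- **Observed generations.** The size of $\mathfrak N_k\cap\mathcal W$ has mean and variance of order $Vm^k$. Labels therefore reach depth $\log V/\log(1/m)$.
- **Counting.** The mean of $|N\cap\mathcal W|$ shifts by $\epsilon\bar\lambda Vm^k$, and its variance is of order $V$. Counting therefore reaches half that depth.

Our central quantity is
$$I_k=\mathbb E\big[\lambda(0)\pi_k(0)^2\big].$$
Formally, it is the Fisher information for $\epsilon$ at zero, per unit volume. The proofs do not rely on this interpretation.

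## 4. Methodology

Section 4.1 determines how well generation $k$ can be identified. Section 4.2 turns this into a threshold for inference on its triggering function. All proofs are in the supplement.

### 4.1. Clustering for Generation Inference

**Theorem 1.** *The limit $\rho=\lim_{k\to\infty}I_k^{1/k}$ exists, is nonincreasing in $\mu$, and satisfies $m^2\le\rho<m$.*

A *hard clustering rule* selects a set $A\subset N\cap\mathcal W$ as its estimate of generation $k$. It may use all of $N$, the true parameters, and independent randomness. Its precision is $\mathbb E|A\cap\mathfrak N_k|/\mathbb E|A|$, and its recall is $\mathbb E|A\cap\mathfrak N_k|/(\mu m^kV)$. Let $\mathrm{PR}_k$ be the supremum of their product over all rules.

**Corollary 1.** *For some $c>0$ and all $k\ge1$,*
$$\frac{c\,I_k}{k\,m^k}\le\mathrm{PR}_k\le\frac{I_k}{\mu m^k}.$$
*In particular, $\mathrm{PR}_k=(\rho/m)^{k+o(k)}$.*

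The blind rule $A=N\cap\mathcal W$ scores $(1-m)m^k$. Thus clustering improves on it exponentially exactly when $\rho>m^2$. To decide when this happens, define
$$u_\gamma=\sum_{n\ge1}e^{-\gamma n}p^{*n},\qquad J(\gamma)=\int u_\gamma^2,\qquad \gamma_\mu=\tfrac12\log(\rho/m^2).$$

**Theorem 2.** *Fix $m$ and $p$.*

*(a) If $\gamma\ge0$ and $J(\gamma)<\mu$, then*
$$I_k\le\frac{\mu\,(me^\gamma)^{2k}}{1-J(\gamma)/\mu}.$$

*(b) If $d\le2$, then $\rho>m^2$ for every $\mu>0$. Moreover, $J(\gamma_\mu)/\bar\lambda\to1$ as $\mu\to\infty$.*

*(c) If $d\ge3$, then $J(0)<\infty$, and there is $\mu_c\in(0,J(0)]$ such that $\rho>m^2$ for $\mu<\mu_c$ and $\rho=m^2$ for $\mu>\mu_c$.*

For $d\ge3$ and $\mu>J(0)$, part (a) says more: no clustering rule beats the blind rule by more than a constant factor, uniformly in $k$.

The dimension enters because $I_k$ compares two candidate ancestral lines of the same point. Each shared ancestor earns a reward of about $1/\lambda$. In at most two spatial dimensions, the lines meet often enough for any reward to accumulate.

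### 4.2. Testing Procedure

Let $R=k^2$, and let $\mathcal W^-$ be the set of $x$ whose ball $B(x,R)$ lies in $\mathcal W$. Compute $\tilde\lambda(x)$ and $\tilde\pi(x)$ in the same way as $\lambda(x)$ and $\pi_k(x)$, but using only the points of $N\cap B(x,R)$. The test statistic is
$$S=\sum_{x\in N\cap\mathcal W^-}\tilde\pi(x)-\int_{\mathcal W^-}\tilde\pi(x)\tilde\lambda(x)\,dx .$$

**Theorem 3.** *Fix $b>1$ and $\delta>0$. There is $\epsilon_0>0$ with the following property. Let $k\to\infty$, with $k/b\le\log V\le bk$ and $|\epsilon|\le\epsilon_0$, where $\epsilon$ may depend on $k$.*

*(a) If $\epsilon^2V\rho^k\le e^{-\delta k}$, the total variation distance between the laws of $N\cap\mathcal W$ under $P_0$ and $P_\epsilon$ tends to zero.*

*(b) If $\epsilon^2V\rho^k\ge e^{\delta k}$, the test that rejects when $|S|>(V\rho^k)^{1/2}e^{\delta k/4}$ has both error probabilities tending to zero.*

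In particular, suppose $k\sim\kappa\log V$ and $\epsilon\ne0$ is fixed and small enough, depending on $\kappa$ and the baseline model. The change is detectable if $\kappa<1/\log(1/\rho)$ and undetectable if $\kappa>1/\log(1/\rho)$. The impossibility statement applies to CTE, expectation-maximization and every other method.

Large changes behave differently, because they create visible bursts.

**Proposition 1.** *If $k\sim\kappa\log V$ with $0<\kappa<1/\log(1/m)$, then a sufficiently large fixed $\epsilon$ can be detected with both error probabilities tending to zero.*

## 5. The Exponential–Gaussian Model

Let $p(s,t)=e^{-t}(2\pi)^{-d/2}e^{-|s|^2/2}$ for $t>0$. For $d=2$ this is model (6) of Zhang et al. (2024) on the whole plane, after a change of units. Their parameters give $m=2\pi\sigma_x\sigma_y\alpha/\beta$, and their background rate is multiplied by $\sigma_x\sigma_y/\beta$.

For $i+j=n$,
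$$\int p^{*i}p^{*j}=\binom{n-2}{i-1}2^{-(n-1)}(2\pi n)^{-d/2}.$$
Summing gives
$$J(\gamma)=\frac12\sum_{n\ge2}e^{-\gamma n}(2\pi n)^{-d/2}.$$
Theorem 2 now yields Table 1.

**Table 1.** Gain over counting. The first three rows are asymptotics as $\mu\to\infty$.

| $d$ | $\log(\rho/m^2)$ |
|---|---|
| 0 | $(1+o(1))/\bar\lambda$ |
| 1 | $(1+o(1))/(4\bar\lambda^2)$ |
| 2 | $\exp\{-(4\pi+o(1))\bar\lambda\}$ |
| 3 | exactly $0$ for $\mu>\frac12(2\pi)^{-3/2}(\zeta(3/2)-1)\approx0.051$ |

In the plane, taking $e^{-\gamma}=1-e^{-4\pi\mu}$ in Theorem 2(a) gives
$$m^2<\rho\le m^2(1-e^{-4\pi\mu})^{-2}.$$
At $\mu=1$, the relative gain is already below $10^{-5}$. The general comparison in Table 2 of Zhang et al. (2024) has $\mu<10^{-3}$ in these units, far from this crowded regime.

## 6. Conclusion

For small changes to a known, light-tailed baseline, unlabelled data resolve at least half of the depth available with labels, and always lose a positive fraction of it. In three or more spatial dimensions with a dense background, they resolve exactly half.

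We have not determined $\mu_c$ or the threshold for changes of intermediate size. The lower bound remains valid when the baseline is unknown, but our test uses it. Power-law triggering functions fall outside Assumption 1.

## Supplement: Proofs

### A. Preliminaries

The positive constants $C,c,\theta$ may change from line to line and do not depend on $k$, $V$ or $\epsilon$. Let $\tau,\tau_1,\tau_2,\dots$ be independent copies of the time coordinate of $p$. Fix $a>0$ with $\mathbb P(\tau\ge a)>1/2$.

Let $\mathcal C$ be a cluster rooted at the origin, and put $\psi=\sum_{n\ge1}g^{*n}$. A cluster rooted at $y$ contributes $\psi(x-y)$ to $\lambda(x)$ on average.

**Lemma 1.**

*(a) We have $\psi(x)\le Ce^{-c|x|}$, and $\mathbb Ee^{\theta|\mathcal C|}<\infty$ for small $\theta$.*

*(b) If $f\ge0$ and $\theta\|f\|_\infty$ is small, then $\log\mathbb E\exp(\theta\sum_{y\in N}f(y))\le C\theta\int f$. In particular, $\lambda(0)$ has an exponential tail.*

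*(c) The intensity of points whose cluster has diameter greater than $R$ is at most $Ce^{-cR}$.*

*Proof.* For (a), choose $c$ so that $ge^{c|\cdot|}$ is bounded with integral below one, and sum its convolution powers. The total size of a subcritical Poisson branching process has an exponential tail.

For (b), the Laplace functional of the Poisson process of clusters and $e^z-1\le ze^z$ give the bound $\mu\theta\,\mathbb E[|\mathcal C|e^{\theta\|f\|_\infty|\mathcal C|}]\int f$.

For (c), the intensity is $\mu\mathbb E[|\mathcal C|;\operatorname{diam}\mathcal C>R]$. Apply Cauchy–Schwarz and $\mathbb P(\operatorname{diam}\mathcal C>R)\le\int_{|x|>R/2}\psi$. ∎

For a finite set $F$, let $N^F$ be $N$ together with an independent cluster rooted at each point of $F$. Let $\lambda^F$ be the intensity computed from $N^F$.

**Lemma 2.** *For measurable $\Phi\ge0$,*
$$\mathbb E\sum_{\substack{x_1,\dots,x_n\in N\\ \text{distinct}}}\frac{\Phi(x_1,\dots,x_n;N)}{\prod_i\lambda(x_i)}=\int\mathbb E\,\Phi(x_1,\dots,x_n;N^{\{x_1,\dots,x_n\}})\,dx_1\cdots dx_n .$$

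*Proof.* Compute the expected sum of $\Phi$ over tuples of distinct immigrants in two ways. Conditioning on $N$ gives $\mu^n$ times the left side. The multivariate Mecke equation for the Poisson process of clusters (Last and Penrose 2018, Theorem 4.4) gives $\mu^n$ times the right side. ∎

Taking $n=1$ gives
$$\mathbb E[\lambda(0)\pi_k(0)]=\mu m^k,\qquad \mathbb E\sum_{x\in N\cap\mathcal W}\pi_k(x)^2=VI_k. \tag{2}$$

**The two-path expansion.** A *pair* $\omega$ consists of two paths that start at the origin and run backward in time. Let $F(\omega)$ be its set of vertices and $K(\omega)$ its set of common vertices, including the origin. Common vertices occur in the same order on both paths.

For each pattern of coincidences, let $\nu$ be Lebesgue measure on the distinct vertices other than the origin, weighted by the product of $p$ over the steps of both paths. A shared step is counted twice. Set
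$$w(\omega)=\mathbb E\prod_{x\in K(\omega)}\frac1{\lambda^{F(\omega)}(x)}.$$

Square (1), divide by $\lambda(0)$, and apply Lemma 2. The lemma absorbs one factor $1/\lambda$ at every vertex other than the origin, leaving one factor at each common vertex. Hence
$$I_k=\mu^2m^{2k}Z_k,\qquad Z_k=\int_{\text{both paths have }k\text{ steps}}w\,d\nu. \tag{3}$$

A pair is *closed* if its paths end at the same vertex. A *bubble* is a closed pair whose only common vertices are its two distinct endpoints. Every pair is a sequence of bubbles followed by two disjoint tails, possibly empty. Under $\nu$, the tails are independent random walks, of total mass one. Bubbles with $(i,j)$ steps and displacement $x$ have density $p^{*i}(x)p^{*j}(x)$. Therefore
$$\int_{\text{bubbles}}e^{-\gamma(i+j)}\,d\nu=J(\gamma). \tag{4}$$

### B. Proofs of Theorem 1 and Corollary 1

By (2) and Cauchy–Schwarz,
$$\mu(1-m)m^{2k}\le I_k\le\mu m^k. \tag{5}$$
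By superposition, $w(\omega)$ is nonincreasing in $\mu$. It remains to prove that the limit exists and is below $m$.

**Step 1: existence of the limit.** Let $A_k$ be the maximum, over $i,j\le k$, of the integral of $w$ over closed pairs with $(i,j)$ steps. Fix a maximizing $(i,j)$. Removing tails increases $w$, so $Z_k\le(k+1)^2A_k$. The trivial pair gives $A_k\ge1/\bar\lambda$.

Fix $\eta>0$. Call a closed pair *spread* if at most $\eta k+1$ vertices of its first path lie within time $\sqrt k$ of its end. There are at most $4^k$ patterns, $w\le C^k$, and integrating out the second path costs at most $\|p\|_\infty$ per bubble. Pairs that are not spread thus contribute at most
$$C^k\,\mathbb P(\tau_1+\dots+\tau_{\lceil\eta k\rceil}\le\sqrt k).$$
For every $z>0$, this probability is at most $e^{z\sqrt k}(\mathbb Ee^{-z\tau})^{\eta k}$. It therefore decays faster than any exponential. For large $k$, spread pairs contribute at least $A_k/2$.

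Let $\ell=\lceil\sqrt k\rceil$, let $k'$ be large, and put $n=\lfloor k'/(k+\ell)\rfloor$. Concatenate $n$ spread pairs $\omega_1,\dots,\omega_n$ of type $(i,j)$. After each, insert a *spacer* of $\ell$ shared steps, each of duration at least $a$. A spacer has $\nu$-mass $(\int_{t\ge a}p^2)^\ell$.

Complete both paths to length $k'$ with tails starting at the final time $t_*$. Keep only tails with $\sum_y e^{-c(t_*-t_y)}\le C$. By Markov's inequality, these have mass at least $1/2$ for large $C$. The construction is injective. Call the resulting pair $\omega$, with vertex set $F$.

Successive blocks are at least $a\ell$ apart in time. By Lemma 1(a), every common vertex $x$ satisfies
$$\mathbb E\lambda^F(x)=\bar\lambda+\sum_{y\in F}\psi(x-y)\le Ck.$$

For $x\in K(\omega_h)$, write $\lambda^F(x)=\lambda^{F(\omega_h)}(x)+\xi(x)$. If $\Delta(x)$ is the time between $x$ and the end of $\omega_h$, then
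$$\mathbb E\xi(x)\le Ce^{-c\Delta(x)}(1+ke^{-ca\ell})\le Ce^{-c\Delta(x)}.$$
Since $\omega_h$ is spread, $\sum_{x\in K(\omega_h)}\mathbb E\xi(x)\le C(\eta k+1)$, with $C$ independent of $\eta$. Also,
$$\frac1{\lambda^F(x)}\ge\frac{e^{-\xi(x)/\mu}}{\lambda^{F(\omega_h)}(x)}.$$

All these factors are bounded, nonnegative, decreasing functions of one Poisson process. That process consists of the clusters of $N$ and the subtrees rooted at children of points of $F$. Such functions are positively correlated by the Harris–FKG inequality (Last and Penrose 2018, Theorem 20.4). Applying it and then Jensen's inequality gives
$$w(\omega)\ge\prod_{h=1}^n\Big[w(\omega_h)\,e^{-C(\eta k+1)}(Ck)^{-\ell}\Big].$$
Integrating, we obtain
$$\liminf_{k'\to\infty}\frac{\log Z_{k'}}{k'}\ge\frac{\log A_k-C\eta k-C\sqrt k\log k}{k+\ell}.$$
Take the upper limit as $k\to\infty$, and then let $\eta\to0$. This shows that $k^{-1}\log Z_k$ converges.

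**Step 2: $\rho<m$.** The jump probabilities from $x$ sum to $1-\mu/\lambda(x)$. By Cauchy–Schwarz,
$$\pi_k(x)^2\le\Big(1-\frac\mu{\lambda(x)}\Big)\sum_{y\in N}\frac{g(x-y)}{\lambda(x)}\pi_{k-1}(y)^2.$$
Iterate this, use $\pi_0^2\le\pi_0$, and apply Lemma 2. The result is
$$I_k\le\mu m^k\,\mathbb E\exp\Big(-\sum_{i<k}\frac{\mu}{\lambda^F(x_i)}\Big),$$
where $F=\{x_0,\dots,x_k\}$ is a backward random walk with step density $p$.

Let $F'$ be the set of starting vertices of steps of duration at least $a$. Except with exponentially small probability, $|F'|\ge k/2$. The points of $F'$ are $a$-separated in time, so $f(y)=\sum_{x\in F'}g(x-y)$ satisfies $f\le C$ and $\int f\le k$.

By Lemma 1(a,b), given $F$, the variable
$$\sum_{x\in F'}\lambda^F(x)=\mu|F'|+\sum_{y\in N^F}f(y)$$
has an exponential moment bounded by $e^{Ck}$. It is thus at most $C'k$, except with exponentially small probability. Outside these exceptional events, Cauchy–Schwarz gives $\sum_{x\in F'}\mu/\lambda^F(x)\ge ck$. Hence $I_k\le Cm^ke^{-ck}$. ∎

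**Proof of Corollary 1.** For any rule, (2) gives
$$\mathbb E|A\cap\mathfrak N_k|=\mathbb E\sum_{x\in A}\pi_k(x)\le\big(VI_k\,\mathbb E|A|\big)^{1/2}.$$
This is the upper bound.

For the lower bound, let $A_z=\{x\in N\cap\mathcal W:\pi_k(x)>z\}$. Its precision is at least $z$, so $z^2\mathbb E|A_z|\le\mu m^kV\,\mathrm{PR}_k$. With $z_0=(1-m)m^k/2$,
$$I_k=\frac1V\int_0^12z\,\mathbb E|A_z|\,dz\le\bar\lambda z_0^2+2\mu m^k\,\mathrm{PR}_k\log(1/z_0).$$
By (5), the first term is at most $I_k/4$. ∎

### C. Proof of Theorem 2

**Step 1: part (a).** A pair with $r$ bubbles has $w\le\mu^{-r-1}$, and its bubbles contain at most $2k$ steps. By (4),
$$Z_k\le\mu^{-1}e^{2\gamma k}\sum_{r\ge0}(J(\gamma)/\mu)^r.$$
Now use (3).

**Step 2: the size of $J$.** For $\gamma>0$, Plancherel's identity gives
$$J(\gamma)=(2\pi)^{-d-1}\int\frac{|\hat p(z)|^2}{|e^\gamma-\hat p(z)|^2}\,dz.$$
Outside a neighbourhood of zero, $\sup|\hat p|<1$, so that region contributes a bounded amount. Near zero,
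$$|e^\gamma-\hat p(z)|\asymp\gamma+|v\cdot z|+|z|^2,$$
where $v\ne0$ is the mean of $p$. Integrating first along $v$ gives, for $0<\gamma\le1$,
$$J(\gamma)\asymp\int_{\xi\in\mathbb R^d,\,|\xi|<1}\frac{d\xi}{\gamma+|\xi|^2},$$
which is read as $1/\gamma$ when $d=0$. Thus $J(0)=\infty$ exactly when $d\le2$. The function $J$ is continuous and decreasing on $(0,\infty)$.

**Step 3: a lower bound on $\gamma_\mu$.** We show that there is $C_1$, independent of $\mu$, such that
$$0<\gamma\le1\ \text{ and }\ J(\gamma)\ge\bar\lambda+4C_1\quad\Longrightarrow\quad\gamma_\mu\ge\gamma. \tag{6}$$

Let $Q$ be the probability law $e^{-\gamma(i+j)}\nu/J(\gamma)$ on bubbles. Concatenate $r$ independent $Q$-bubbles and attach two infinite random-walk tails. For a common vertex $x$, let $h_x=\sum_y\psi(x-y)$, the sum running over all vertices. We first bound its mean.

Put $\chi(s,t)=e^{-ct}$, so that $\psi\le C\chi$ for $t>0$. Since $u_0\chi^{1/2}=\sum_n(p\chi^{1/2})^{*n}$ is bounded and integrable, both $\int u_0\chi$ and $\int u_0^2\chi$ are finite. Moreover,
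$$\int u_\gamma^2(1-\chi)\ge e^{-2}\int p^2(1-\chi)>0.$$
The $Q$-mean of $e^{-c\cdot\text{duration}}$, which is $\int u_\gamma^2\chi/J(\gamma)$, is therefore bounded away from one, uniformly in $\gamma\le1$.

Next, sum $e^{-c\cdot\text{elapsed time}}$ over the vertices of one bubble other than its start. By Cauchy–Schwarz and Young's inequality, the $Q$-mean of this sum is at most
$$\frac2{J(\gamma)}\int u_\gamma\,\big[u_\gamma\chi+(u_\gamma\chi)*u_\gamma\big]\le2\big(1+\|u_0\chi\|_1\big).$$
The tails contribute at most $2\|u_0\chi\|_1$. Summing a geometric series over successive bubbles gives $\mathbb E_Qh_x\le C_1$.

With probability at least $3/4$, we have $\sum_xh_x\le4C_1(r+1)$. On this event, for any truncation of the tails, Jensen's inequality and the arithmetic–geometric mean inequality give
$$w\ge\prod_x(\bar\lambda+h_x)^{-1}\ge(\bar\lambda+4C_1)^{-r-1}.$$

The two paths of a $Q$-bubble have the same finite mean length $\bar n$. Fix $\eta>0$. With probability tending to one as $r\to\infty$, both total lengths lie between $(1-\eta)r\bar n$ and $(1+\eta)r\bar n$. For $k=\lceil(1+\eta)r\bar n\rceil$ and large $r$, undoing the tilt gives
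$$Z_k\ge\tfrac12J(\gamma)^r\,e^{2\gamma(1-\eta)r\bar n}\,(\bar\lambda+4C_1)^{-r-1}.$$
Let $r\to\infty$ and then $\eta\to0$. This proves (6).

**Step 4: part (b).** Let $d\le2$. Since $J(0)=\infty$, (6) gives $\gamma_\mu>0$ for every $\mu$. Part (a) gives $\gamma_\mu\to0$ as $\mu\to\infty$. By (6) and continuity, $J(\gamma_\mu)\le\bar\lambda+4C_1$ for large $\mu$.

For the reverse inequality, fix $H>0$. Define $\lambda_H(x)\le\lambda(x)$ by keeping $\mu$ and only those clusters of $N$ rooted in the time interval $(t_x-H,t_x)$. Put $v_H=\mathbb E[1/\lambda_H(0)]$.

At the starts of bubbles of duration greater than $H$, these time intervals are disjoint, so the variables $\lambda_H$ are independent. Each such bubble thus contributes a factor at most $v_H$ to $w$. Every other common vertex contributes at most $1/\mu$. The remaining bubbles have total mass $J_H=\int_{t\le H}u_0^2<\infty$.

As in Step 1, $J_H/\mu+v_HJ(\gamma)<1$ implies $\gamma_\mu\le\gamma$. By continuity,
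$$J(\gamma_\mu)\ge(1-J_H/\mu)/v_H.$$
As $\mu\to\infty$, the law of large numbers and bounded convergence give $\mu v_H\to(1+\int_{t<H}\psi)^{-1}$. This limit tends to $1-m$ as $H\to\infty$. Hence $\liminf J(\gamma_\mu)/\bar\lambda\ge1$.

**Step 5: part (c).** By part (a) and monotonicity, it suffices to show that $\rho>m^2$ for small $\mu$.

Let $M=2\int|x|p(x)\,dx$. Let $A$ consist of the points $x_0\in N\cap\mathcal W$ that start a sequence $x_0,\dots,x_k$ of distinct points of $N$ with $\sum_i|x_i-x_{i-1}|\le Mk$. Markov's inequality, applied to true ancestral lines, gives $\mathbb E|A\cap\mathfrak N_k|\ge\mu m^kV/2$.

Given such a sequence, let $y_0=x_0,y_1,\dots,y_j$ be its first visits to distinct clusters $\mathcal C_0,\dots,\mathcal C_j$. Then $\sum_i|\mathcal C_i|>k$ and $\sum_i|y_i-y_{i-1}|\le Mk$. Consequently,
$$1\le e^{-\theta k/2}\prod_{i=0}^je^{\theta|\mathcal C_i|}\prod_{i=1}^je^{-\theta|y_i-y_{i-1}|/(2M)}.$$
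Put $K_1=\mathbb E[|\mathcal C|e^{\theta|\mathcal C|}]$ and $K_2=\int e^{-\theta|y|/(2M)}dy$. For small $\theta$ these are finite, and they do not depend on $\mu$. The Mecke equation gives
$$\mathbb E|A|\le Ve^{-\theta k/2}\,\mu K_1\sum_{j\ge0}(\mu K_1K_2)^j.$$
If $\mu K_1K_2<1$, the upper bound in Corollary 1 yields $\rho\ge m^2e^{\theta/2}$. ∎

### D. Proof of Theorem 3

Call a quantity *negligible* if it is $o(e^{-Mk})$ for every $M$. Multiplication by a fixed power of $V$ preserves this property.

Take $\epsilon_0\le\min\{1/2,(1-m)/(2m)\}$. Every process below is then obtained by deleting subtrees from the ordinary process with triggering function $\frac{1+m}2p$. The bounds of Lemma 1 therefore hold uniformly.

**Step 1: localization.** Fix $x$ and put $B=B(x,R)$. The backward chain defining $\tilde\pi(x)$ is the full chain conditioned, at each step, not to jump out of $B$. The two chains can be coupled to agree until the full chain leaves $B$. By Lemmas 2 and 1(c), $\mathbb E_0[\lambda(x)|\tilde\pi(x)-\pi_k(x)|]$ is negligible.

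Let $\tilde\Lambda(x)$ be the part of $\Lambda_k(x)$ coming from points that lie in $B$ together with all their ancestors. The mean of $\Lambda_k-\tilde\Lambda$ is at most the probability that a $k$-step walk leaves $B$, multiplied by $\mu m^k$. This is at most $C^ke^{-cR}$, which is negligible. Since $0\le\Lambda_k-\tilde\Lambda\le\lambda$, its second moment is negligible too.

Using (1), we obtain, up to negligible errors,
$$\mathbb E_0\tilde\pi^2\le I_k/\mu,\qquad \mathbb E_0[\tilde\pi\tilde\Lambda]=I_k. \tag{7}$$

**Step 2: local change of measure.** In this step, the perturbation may be confined to births in a set $D$, and immigration may be confined to a set $D'$. The likelihood ratio of a labelled cluster is $\prod_yL_y$, where
$$L_y=\begin{cases}1+\epsilon,&y\in\mathfrak N_k\cap D,\\ \exp\big(-\epsilon\int_Dg(z-y)\,dz\big),&y\in\mathfrak N_{k-1},\\ 1,&\text{otherwise.}\end{cases}$$
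In each case, $|\log L_y|\le2|\epsilon|$.

Let $Y$ count the points of generations $k-1$ and $k$ in clusters that meet $B$. For a small fixed $\theta$, the Laplace functional and Cauchy–Schwarz, applied to the dominating process, give
$$\log\mathbb E_\epsilon e^{\theta Y}\le\mu|B|\,\mathbb E\big[|\mathcal C|e^{\theta|\mathcal C|};\ \mathcal C\text{ reaches generation }k-1\big]\le C|B|\Big(\frac{1+m}2\Big)^{k/2}\le C. \tag{8}$$

The clusters meeting $B$ form a finite Poisson process. Its likelihood ratio $L$ is the product of the cluster ratios times a deterministic normalizing factor. When $2|\epsilon|\le\theta$, the logarithm of that factor is bounded in absolute value by the middle term of (8). Thus $|\log L|\le2|\epsilon|Y+C$.

Fix $q>1$. For small enough $\epsilon_0$, the moments of $L$ of orders between $-q$ and $q$ are bounded. Hölder's inequality then gives
$$\mathbb E_\epsilon\phi\le C(\mathbb E_0\phi)^{1-1/q},\qquad \mathbb E_0\phi\le C(\mathbb E_\epsilon\phi)^{1-1/q} \tag{9}$$
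for every $[0,1]$-valued function $\phi$ of the labelled clusters meeting $B$.

Below we set $\eta=\delta/8$, choose $q$ large, and then choose $\epsilon_0$ small. Bounds are asserted for large $k$.

**Step 3: part (a).** Let $D$ and $D'$ be the neighbourhoods of $\mathcal W$ of radii $R$ and $3R$. Confine the perturbation to $D$ and immigration to $D'$, and call the resulting law $Q_\epsilon$. Expectations in this step refer to these laws.

By Lemma 1(c), the confinement changes the law in $\mathcal W$ negligibly. It also changes the null law in $B(x,R)$ negligibly for each $x\in D$, so (7) remains valid.

Reveal the whole unlabelled finite process, with history $\mathcal H_t$. Its intensity under $Q_\epsilon$ is the conditional mean of the labelled intensity. It therefore differs from the null intensity by
$$\epsilon\,\mathbf 1_D(x)\,\mathbb E_\epsilon[\Lambda_k(x)\mid\mathcal H_{t-}].$$
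The point-process likelihood formula (Daley and Vere-Jones 2003, Section 7.3) and $z\log z-z+1\le(z-1)^2$ bound the relative entropy of the unlabelled laws by
$$\mathrm{KL}(Q_\epsilon\|Q_0)\le\frac{\epsilon^2}\mu\int_D\mathbb E_\epsilon\Big[\mathbb E_\epsilon[\Lambda_k(x)\mid\mathcal H_{t-}]^2\Big]dx. \tag{10}$$

Fix $x\in D$. Let $\mathcal G$ be generated by $N$ and the parent assignments of all points outside $B=B(x,R)$. By Jensen's inequality, we may replace $\mathcal H_{t-}$ by $\mathcal G$ in (10).

Under $Q_0$, given $\mathcal G$, points of $B$ still choose their parents independently. Hence $\mathbb E_0[\tilde\Lambda\mid\mathcal G]$ is the right side of (1) with the sum restricted to $B$. Deleting the points outside $B$ only decreases its denominators, so
$$\mathbb E_0[\tilde\Lambda\mid\mathcal G]\le\tilde\lambda(x)\tilde\pi(x)\le\lambda(x)\tilde\pi(x).$$

The labelled likelihood ratio is $\prod_{y\in N}L_y$. The product over points whose entire ancestral line, including the point itself, avoids $B$ is $\mathcal G$-measurable. The product $L'$ over the other points satisfies $|\log L'|\le2|\epsilon|Y$.

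By Bayes' formula, the conditional law under $Q_\epsilon$ is the one under $Q_0$ reweighted by $L'/\mathbb E_0[L'\mid\mathcal G]$. Also, $1/\mathbb E_0[L'\mid\mathcal G]=\mathbb E_\epsilon[1/L'\mid\mathcal G]$. For any $M$, it follows that
$$\mathbb E_\epsilon[\tilde\Lambda\mathbf 1_{Y\le Mk}\mid\mathcal G]\le e^{2|\epsilon|Mk}\,\tilde\pi\,U,\qquad U=\lambda\,\mathbb E_\epsilon[e^{2|\epsilon|Y}\mid\mathcal G].$$

By (8), we can fix $M$ so that $\mathbb E_\epsilon[\lambda^2\mathbf 1_{Y>Mk}]\le Cm^{2k}\le C\rho^k$. For small $\epsilon_0$, the moment $\mathbb E_\epsilon U^{2q}$ is bounded. Step 1, Hölder's inequality and (9) now bound the integrand of (10) by
$$Ce^{4|\epsilon|Mk}\,(\mathbb E_0\tilde\pi^2)^{(1-1/q)^2}+C\rho^k\le\rho^ke^{\eta k}.$$
The last inequality uses (7) and Theorem 1.

Since $|D|\le2V$, the relative entropy is at most $C\epsilon^2V\rho^ke^{\eta k}$, which tends to zero. Pinsker's inequality proves part (a).

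**Step 4: part (b).** Return to the stationary laws. The labelled intensity under $P_\epsilon$ is $\lambda+\epsilon\Lambda_k\le2\lambda$, and $\tilde\pi$ is predictable. Therefore
$$S=\mathcal M+\epsilon\int_{\mathcal W^-}\tilde\pi\Lambda_k+\int_{\mathcal W^-}\tilde\pi(\lambda-\tilde\lambda), \tag{11}$$
where $\mathcal M$ is a centred martingale integral. The last term is nonnegative and has negligible mean. By Hölder's inequality, (9) and (7), under either hypothesis,
$$\mathbb E\mathcal M^2\le2V\,\mathbb E[\lambda\tilde\pi^2]\le V\rho^ke^{\eta k}. \tag{12}$$
This shows that the probability of a false rejection tends to zero.

To bound the drift, let $\phi(x)=\tilde\pi(x)\min\{\tilde\Lambda(x),1\}$. Then
$$k^{-2}\tilde\pi\tilde\Lambda\,\mathbf 1_{\lambda\le k^2}\le\phi\le\tilde\pi\Lambda_k.$$
By (7) and Lemma 1(b), $\mathbb E_0\phi\ge I_k/(2k^2)$. By (9), $\bar\phi:=\mathbb E_\epsilon\phi\ge\rho^ke^{-\eta k}$.

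The covariance of $\phi(x)$ and $\phi(x')$ is always at most $\bar\phi$. If $|x-x'|>3R$, deleting all clusters of diameter greater than $R$ makes the two variables independent, and changes them with negligible probability. Hence
$$\operatorname{Var}_\epsilon\int_{\mathcal W^-}\phi\le CVR^{d+1}\bar\phi+\text{negligible}=o\big((V\bar\phi)^2\big),$$
because $V\bar\phi\ge e^{(\delta-\eta)k}$.

Since $|\mathcal W^-|\sim V$, with probability tending to one the drift in (11) has absolute value at least
$$\tfrac12|\epsilon|V\rho^ke^{-\eta k}\ge\tfrac12(V\rho^k)^{1/2}e^{3\delta k/8}.$$
This dominates both the rejection threshold and the fluctuation in (12). ∎

### E. Proof of Proposition 1

Reject if some ball of radius $\log^2k$ in $\mathcal W$ contains at least $Mk$ points. Every such ball lies in one of $O(V)$ fixed balls of twice the radius. By Lemma 1(b), the probability of rejection under $P_0$ is at most $CVe^{o(k)-\theta Mk}$. This tends to zero for a large fixed $M$.

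Now work under $P_\epsilon$. Choose $r$ with $m_r=\int_{|x|\le r}g>0$. For small $\eta>0$, choose an integer $h$ with $\eta k/2<2^h\le\eta k$.

By the second-moment inequality, a cluster reaches generation $k-1-h$ with probability at least $(1-m)m^k$. Given this, consider its earliest point in that generation. With probability at least $e^{-C\eta k}$, that point starts a full binary tree of height $h$ whose edges have length at most $r$.

The leaves of this tree belong to generation $k-1$. The number of their children born within distance $r$ of the parent is Poisson, with mean at least $(1+\epsilon)m_r\eta k/2$. For large fixed $\epsilon$, it exceeds $Mk$ with probability at least $1/2$. All these children lie within $(h+1)r\le\log^2k$ of the chosen point.

The chosen points of successful clusters form a stationary Poisson process of intensity at least $cm^ke^{-C\eta k}$. Since $\kappa\log(1/m)<1$, we can fix $\eta$ so that $Vm^ke^{-C\eta k}\to\infty$. With probability tending to one, one of these points lies in $\mathcal W^-$, and the test rejects. ∎
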